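# Multiple testing with weights chosen in hindsight: exact FDR control and its sharp price when discoveries are sparse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structure-adaptive testing methods fit p-value weights to the data, and the cost of the fit can be bounded by the Rademacher complexity of the weight class. We ask what cost is necessary, for a given class, among all procedures. Suppose the null p-values are independent of each other and of the non-nulls. Take any closed class of normalized weights whose largest entry $\bar w$ is below $1/m$. We define a number $\rho_m\le1$ from pure noise and give a randomized procedure with false discovery rate (FDR) at most $\alpha$. It makes at least $\lfloor\rho_m m\rfloor$ discoveries whenever some weight vector, chosen after seeing all the p-values, puts $m$ of them below the $m$th weighted Benjamini-Hochberg threshold at level $\rho_m\alpha$. If $m\bar w\to0$ and $\rho_m m\to\infty$, every procedure that guarantees even one discovery on this event has worst-case FDR at least $(1-o(1))\alpha$. In this regime the price of adaptivity is therefore determined class by class, including its constant. The result comes from a general principle. For a monotone event involving only sufficiently small p-values, the least FDR at which the event can be turned into a discovery is, within a factor of about two, the reciprocal of the mean time that repeated testing of noise needs to produce it.

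## 1 Introduction

In many large testing problems the signals are expected to follow a pattern. They may be concentrated early in a list, in a few groups, or in a spatial region. Weighted procedures exploit a pattern by relaxing the threshold where signals are likely. Usually only the type of pattern is known, so the analyst has a class $\mathcal W$ of candidate weights and would like to use whichever one gives the most discoveries.

Doing so overfits. Li and Barber [17] made this quantitative for general classes: the FDR of their structure-adaptive Benjamini-Hochberg algorithm (SABHA) exceeds its target by at most a Rademacher complexity term. That is an upper bound for one algorithm. It leaves open how well *any* procedure with exact FDR control can compete with the best weights in a given class, and which measure of complexity decides this.

We answer both questions for independent nulls, when the discoveries are many but sparse. Normalize the weights to sum to one, let $\bar w$ be the largest weight in the class, and let $E_1,\dots,E_n$ be independent standard exponentials. For $m\bar w<1$ define

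$$T_m=\min_{w\in\mathcal W}\big\{m\text{th smallest of }E_1/w_1,\dots,E_n/w_n\big\},\qquad k_m=(1-m\bar w)\,\mathbb E[T_m],\qquad \rho_m=\frac{k_m}{m}.\tag{1}$$

For a single weight vector with $m\bar w$ small, $\rho_m\approx1$. The number decreases as the class fits noise better.

We show that $m$ discoveries made in hindsight at level $\rho_m\alpha$ can always be exchanged for $\lfloor\rho_m m\rfloor$ discoveries with FDR at most $\alpha$. This holds for every vector of p-values, with no model for the signals. When $m\bar w\to0$ and $k_m\to\infty$, no procedure can improve the factor $\rho_m$ in the level by more than $1+o(1)$.

The construction is not specific to weights. Imagine retesting every hypothesis on fresh noise and keeping its smallest p-value, until some pattern of interest appears. We credit each real p-value with the time it would save in this search, and reject in proportion to credit. A real null is worth only about one more round of retesting. So if the pattern takes $1/\alpha$ rounds to fake, the nulls collect at most about a fraction $\alpha$ of the credit.

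**Outline** Section 2 reviews earlier work and defines the procedure. Section 3 states the FDR guarantees and lower bounds, first for weights and then for general monotone events. Section 4 treats ordered, grouped and spatial structure. Section 5 proves the main results, and Section 6 discusses their limits. The calculations for the examples are in the Appendix.

## 2 Method

### 2.1 Background: weighting and FDR control

**Setting** We observe $P\in[0,1]^n$, and $\mathcal H_0\subseteq[n]$ is the unknown set of nulls. Throughout we assume

$$\Pr(P_i\le u\mid P_{-i})\le u\quad\text{for all }i\in\mathcal H_0\text{ and }u\in[0,1].\tag{2}$$

This holds if the nulls are super-uniform, mutually independent, and independent of the non-nulls. A procedure is a possibly randomized map from $P$ to a rejection set $R$. Its FDR is the mean of $\mathrm{FDP}=|R\cap\mathcal H_0|/(1\vee|R|)$.

**Weighted BH** For fixed $w\ge0$ with $\sum_iw_i=1$, the weighted Benjamini-Hochberg (BH) procedure [4, 9] at level $\beta$ finds the largest $m$ such that at least $m$ p-values satisfy $P_i\le\beta mw_i$, and rejects those. Given a nonempty closed class $\mathcal W$ of such vectors, write

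$$\phi_v(p)=\max_{w\in\mathcal W}\#\{i:p_i\le vw_i\},\qquad \mathcal U_{m,v}=\{p:\phi_v(p)\ge m\}.$$

If some $w\in\mathcal W$ gives $m$ weighted BH rejections at level $\beta$, then $P\in\mathcal U_{m,\beta m}$. Conversely, on that event some $w$ gives at least $m$ rejections. This is the benchmark we compete with.

**Data-adaptive weights** Under independence, SABHA has FDR at most $\alpha(1+\mathrm{Rad}/(1-\tau))$, where $\mathrm{Rad}$ is the Rademacher complexity of the weight class, provided its weights use only the p-values above a threshold $\tau$ [17]. Ignatiadis et al. [12] and Durand [6] maximize the number of rejections over groupwise weights and obtain asymptotic control. Cross-weighting [11] and AdaPT [15] obtain finite-sample control by hiding part of the data from the fit. Scott et al. [22] bound false discoveries uniformly over a class of rejection regions.

**Optimality** Optimal procedures are known in specified models [21, 27], and the sharp minimax boundary is known for unstructured sparse signals [1]. Representation and complete class theorems based on e-values [13, 26] describe the form of valid procedures. Closest in spirit to Section 3.3 is the work of Lee et al. [14], who relate recovery of a planted monotone property to fractional expectation thresholds, up to constant factors. We know of no earlier result that determines, for each class of weights, which hindsight guarantees are compatible with FDR control.

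### 2.2 The credit procedure

Fix $\tau\in(0,1)$. Call a function or event on $[0,1]^n$ *$\tau$-local* if it is unchanged when every coordinate above $\tau$ is replaced by $1$. Let $\mathbf 1=(1,\dots,1)$. Write $x\wedge_iu$ for $x$ with $x_i$ replaced by $\min(x_i,u)$, and set $D_{i,u}h(x)=h(x)-h(x\wedge_iu)$.

A *potential* is a bounded, measurable, $\tau$-local function $h$ that is nondecreasing in each coordinate and satisfies

$$\sum_{i=1}^n\int_0^1D_{i,u}h(x)\,du\le1\quad\text{for all }x.\tag{3}$$

Given $p$, start at $\mathbf 1$ and replace the coordinates by those of $p$ in uniformly random order. The *credit* $c_i(p)\ge0$ is the expected decrease in $h$ when coordinate $i$ is replaced. The credits are Shapley values [23], and they telescope:

$$C(p):=\sum_ic_i(p)=h(\mathbf 1)-h(p).$$

**Definition 1** (Credit procedure). *Given a potential $h$ and a level $\alpha$, reject nothing if $C(P)<1/(\alpha(1-\tau))$. Otherwise put*

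$$r=\big\lfloor C(P)/\max_ic_i(P)\big\rfloor\ge1,$$

*and reject exactly $r$ hypotheses, including $i$ with probability $r\,c_i(P)/C(P)$.*

The last step is systematic sampling [18]. Lay intervals of these lengths, each at most one, end to end in $[0,r)$. Draw $U$ uniformly from $[0,1)$ and reject the hypotheses whose intervals contain one of $U,U+1,\dots,U+r-1$.

**Potentials from noise** Let $X_0=\mathbf 1$. At the times of its own rate-one Poisson clock, each coordinate of $X_t$ draws a fresh uniform p-value and keeps the minimum so far. The coordinates of $X_t$ are then independent and distributed as $\min(E_i/t,1)$.

A *trigger* is a measurable $\tau$-local set $\mathcal U$ that is closed under lowering coordinates and does not contain $\mathbf 1$. Define

$$L=\inf\{t:X_t\in\mathcal U\},\qquad\Lambda=\mathbb E[L],\qquad h_{\mathcal U}(x)=\mathbb E\big[\inf\{t:x\wedge X_t\in\mathcal U\}\big].$$

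We consider only triggers with $\Lambda<\infty$. Then $h_{\mathcal U}$ is a potential (Lemma 6), and $C(p)=\Lambda$ on $\mathcal U$.

Since $h_{\mathcal U}(x)=\int_0^\infty\Pr(x\wedge X_t\notin\mathcal U)\,dt$, the credits have a direct description. Draw $(t,X_t)$ with $t$ from Lebesgue measure, conditioned on $X_t\notin\mathcal U$. Merge the real p-values into this noise in random order. For $p\in\mathcal U$, the probability that hypothesis $i$ tips the vector into $\mathcal U$ is $c_i(p)/\Lambda$.

## 3 False discovery control results

**Theorem 1.** *Under (2), the credit procedure has $\mathrm{FDR}\le\alpha$ for every potential.*

To state lower bounds, consider all procedures that make at least one discovery at every $p\in\mathcal U$. Let $\alpha^*(\mathcal U)$ be the infimum of their worst-case FDR under (2). Our lower bounds use only independent p-values with exactly uniform nulls.

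### 3.1 Competing with the best weights

Fix $\alpha\in(0,1)$ and a class $\mathcal W$, and recall $k_m$ and $\rho_m$ from (1).

**Theorem 2.** *Let $m\bar w<1$ and $\mathcal U=\mathcal U_{m,\alpha k_m}$.*

*(a) The credit procedure with $h=h_{\mathcal U}$ and $\tau=\alpha k_m\bar w$ has $\mathrm{FDR}\le\alpha$ under (2). It makes at least $1\vee\lfloor k_m\rfloor$ discoveries at every $p\in\mathcal U$.*

*(b) If $k_m\ge2$, then*

$$\alpha^*(\mathcal U)\ge\alpha(1-\varepsilon_m),\qquad\text{where }\ \varepsilon_m=3m\bar w+3\sqrt{\frac{\log k_m}{k_m}}.$$

To summarize both parts, let $\rho_m^*$ be the supremum of the $\rho$ for which some procedure with FDR at most $\alpha$ under (2) makes at least $1\vee\lfloor\rho m\rfloor$ discoveries everywhere on $\mathcal U_{m,\rho\alpha m}$. This is the best efficiency attainable relative to hindsight.

**Corollary 1.** *If $m\bar w<1$, $k_m\ge2$ and $\alpha<1-\varepsilon_m$, then $\rho_m\le\rho_m^*\le\rho_m/(1-\varepsilon_m)$.*

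The error $\varepsilon_m$ depends on the class only through $\bar w$ and $k_m$. The result therefore covers rich classes, with $\rho_m$ far below one, as well as simple ones.

The target $m$ need not be fixed in advance. Put $\eta_m=\sqrt{\log(m(m+1))/k_m}$, and call $m$ *eligible* if $m\bar w<1$ and $\eta_m<1/3$.

**Theorem 3.** *There is a single procedure with $\mathrm{FDR}\le\alpha$ under (2) such that, for every eligible $m$, it makes at least $\lfloor(1-\eta_m)k_m\rfloor$ discoveries at every $p\in\mathcal U_{m,\alpha(1-3\eta_m)k_m}$.*

The procedure is given explicitly in Section 5.4.

### 3.2 Relation to Rademacher complexity

Let $\Phi(s)=\mathbb E\max_{w\in\mathcal W}\#\{i:E_i\le sw_i\}$. For a single $w$ this is at most $s$, so $\Phi(s)-s$ measures how far the class can inflate a count of pure noise.

**Lemma 1.** *Suppose $m\bar w\le1/4$. The equation $\Phi(s)=m$ has a smallest solution $s_m\le2m$, and $|\mathbb E[T_m]-s_m|\le\sqrt m$. Hence*

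$$\Big|\,(1-\rho_m)-\frac{\Phi(s_m)-s_m}{m}\Big|\le\frac43m\bar w+\frac1{\sqrt m}.$$

By symmetrization, with independent random signs $\xi_i$,

$$\Phi(s)-s\le2\,\mathbb E\sup_{w\in\mathcal W}\sum_i\xi_i\mathbb 1\{E_i\le sw_i\}.$$

So a Rademacher complexity bounds the price, as in [17], with the number of discoveries playing the role of the sample size.

The exact measure is one-sided, and it can be much smaller. Let $\mathcal W$ contain the uniform weights on the complement of any $2m$ indices, with $1\ll m\ll n$. Then $\Phi(s)\le sn/(n-2m)$, so $\rho_m\to1$. Yet the Rademacher average at $s=m$ is of order $m$, because the class can delete the terms with negative sign.

### 3.3 General monotone events

The next result applies to the rejection region of any monotone global test that uses only the p-values below $\tau$. Let $d(p)$ be the least number of coordinates that must be set to $1$ to move $p$ out of $\mathcal U$. This is the closed testing lower bound [10] on the number of signals.

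**Theorem 4.** *Let $\mathcal U$ be a trigger with $\Lambda\ge1$.*

*(a) We have*

$$\frac{1-2\Lambda\tau}{2\Lambda+1}\le\alpha^*(\mathcal U)\le\frac1{(1-\tau)\Lambda}.$$

*Along any sequence of such triggers with $\Lambda\tau\to0$ and $L/\Lambda\to1$ in probability, $\Lambda\,\alpha^*(\mathcal U)\to1$.*

*(b) Let $\theta=\mathbb E[\min(L,\Lambda)]/\Lambda$. Then $\theta\ge1-1/e$. For each integer $K\ge1$, some credit procedure has $\mathrm{FDR}\le1/((1-\tau)\theta\Lambda)$ under (2) and makes at least $\lfloor\theta K\rfloor$ discoveries whenever $d(P)\ge K$.*

If the threshold is sharp, meaning $L/\Lambda\to1$, then $\theta\to1$. A test that certifies the existence of $K$ signals then yields about $K$ individual discoveries, at FDR about $1/((1-\tau)\Lambda)$.

### 3.4 Adapting to the proportion of nulls

The lower bounds above need sparsity, in the form $m\bar w\ll1$ or $\Lambda\tau\ll1$. Without it, a procedure can gain by noticing that there are few large p-values. For events that depend only on the indicators $\mathbb 1\{P_i\le\tau\}$, we can account for this gain.

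Let $\mathcal A$ be a nonempty increasing family of subsets of $[n]$ with $\emptyset\notin\mathcal A$. Let $\mu(q)$ be the probability that a random set, containing each index independently with probability $q$, lies in $\mathcal A$. The mean threshold of $\mathcal A$ is $\bar q=1-\int_0^1\mu(q)\,dq$.

**Theorem 5.** *For $\mathcal U=\{p:\{i:p_i\le\tau\}\in\mathcal A\}$ and any $\tau\in(0,1)$,*

$$\frac\tau{1-\tau}\,\sup_{\tau\le q\le1}\frac{1-q}q\,\mu(q)\ \le\ \alpha^*(\mathcal U)\ \le\ \frac\tau{1-\tau}\cdot\frac{1-\bar q}{\bar q}.$$

If $\mathcal A$ consists of the sets of size at least $m$, then $\bar q=m/(n+1)$ and the upper bound is $\frac\tau{1-\tau}\cdot\frac{1+n-m}m$. This is the FDP estimate of Storey et al. [25] and of Selective SeqStep+ [3], including the added one.

## 4 Applications to specific types of structure

The lemmas in this section are proved in the Appendix. In asymptotic statements $\alpha$ is fixed.

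### 4.1 Ordered structure

When early hypotheses are more promising, we can take

$$\mathcal W=\Big\{w:B/n\ge w_1\ge\dots\ge w_n\ge0,\ \sum_iw_i=1\Big\}.$$

**Lemma 2.** *Fix $B\ge2$. As $m\to\infty$ with $n\ge m^{3/2}$, we have $1-\rho_m\asymp(\log m)^{3/4}/\sqrt m$.*

Here $\varepsilon_m$ and $\eta_m$ are $O(\sqrt{\log m/m})$, which is of smaller order. So $1-\rho_m^*\asymp(\log m)^{3/4}/\sqrt m$ as well. No procedure can avoid this logarithmic factor, and Theorem 3 attains the rate without knowing $m$.

### 4.2 Group structure

Split $[n]$ into $d$ groups of equal size. Let $\mathcal W$ contain the weights that are constant on each group and at most $B/n$, where $B\ge1$.

**Lemma 3.** *Whenever $m\bar w<1$, we have $\mathbb E[T_m]\ge(\sqrt{m+d/2}-\sqrt{d/2})^2$. If $m\to\infty$, $d/m\to\gamma\in(0,\infty)$, $B\to\infty$ and $Bm/n\to0$, then*

$$\rho_m\to\big(\sqrt{1+\gamma/2}-\sqrt{\gamma/2}\big)^2.$$

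By Corollary 1, $\rho_m^*$ has the same limit. With fifty hindsight discoveries per group, the best possible efficiency is about $0.82$. With one per group it is $2-\sqrt3\approx0.27$.

### 4.3 Spatial structure

**Lemma 4.** *For a finite class with $m\bar w<1$, we have $1-\rho_m\le m\bar w+\sqrt{2\log|\mathcal W|/m}$.*

For example, take a connected graph with $e_G$ edges, and weights proportional to $1+(B-1)\mathbb 1_S$, where $S$ has at most $b$ boundary edges. The boundary determines $S$ up to complement, so $|\mathcal W|\le2(e_G+1)^b$. The price vanishes when $b\log e_G\ll m\ll n/B$.

Theorem 5 applies to translation-invariant cluster tests on a torus. Friedgut and Kalai [8] proved that, for an increasing family invariant under a transitive group, $\mu(q)>\epsilon$ implies $\mu(q+c\log(1/(2\epsilon))/\log n)>1-\epsilon$, with $c$ absolute. So if $\tau$ is fixed, $n\to\infty$ and $\bar q\to q_0\in(\tau,1)$, the two bounds in Theorem 5 meet:

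$$\alpha^*(\mathcal U)\to\frac{\tau(1-q_0)}{(1-\tau)q_0}.$$

**Comparison to reporting the winner** Lowering the level to $\rho_m\alpha$ and reporting the rejections of the best $w$ does not control the FDR. Take $\lceil e^{m/10}\rceil$ disjoint, very large regions, with one uniform weight vector on each, and let $\alpha=0.01$. Lemma 4 gives $\alpha k_m\ge0.0055m$.

Place $0.95m$ zero p-values in each region, and let all others be null. The number of nulls below the threshold in a region tends to a Poisson variable of mean $\alpha k_m$ as the region grows. For large $m$ it reaches $0.05m$ with probability at least $e^{-0.07m}$. Some region therefore reaches $m$ rejections with probability tending to one, and every such region has FDP at least $5\alpha$.

## 5 Proof of false discovery control

### 5.1 The credit of the nulls (Theorem 1)

We prove a weighted bound, which is also needed for Theorem 3. Exchanging a small p-value for one above $\tau$ is the device used in [25, 17]. With $G=\bar G=1$, the lemma says that the rescaled credits are compound e-values [13].

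**Lemma 5.** *Let $h$ be a potential. Let $G,\bar G\ge0$ be measurable and satisfy $G(p\wedge_iu)\le\bar G(p)$ whenever $u\le\tau<p_i$. Under (2),*

$$\mathbb E\Big[G(P)\sum_{i\in\mathcal H_0}c_i(P)\Big]\le\frac{\mathbb E[\bar G(P)]}{1-\tau}.$$

*Proof.* Let $p^s$ keep each coordinate of $p$ independently with probability $s$ and set the rest to $1$. Let $p^{s,i}$ be $p^s$ with coordinate $i$ set to $1$. Generating the random order by independent uniform times gives

$$c_i(p)=\int_0^1\mathbb E\big[D_{i,p_i}h(p^{s,i})\big]\,ds.$$

This is nonincreasing in $p_i$ and vanishes for $p_i>\tau$. Let $\ell_i(p_{-i})$ be its integral over $p_i\in[0,1]$. By (2), $\mathbb E[c_i(P)\mid P_{-i}]\le\ell_i(P_{-i})$ for each null $i$.

If $p_i>\tau$, locality gives $D_{i,u}h(p^{s,i})=D_{i,u}h(p^s)$. Applying (3) at $p^s$ yields

$$\sum_{i:\,p_i>\tau}\ell_i(p_{-i})\le1\quad\text{for every }p.\tag{4}$$

Fix a null $i$, and obtain $P'$ from $P$ by redrawing $P_i$ from its conditional law given $P_{-i}$. Then $\Pr(P_i'>\tau\mid P)\ge1-\tau$. If $c_i(P)>0$ and $P_i'>\tau$, then $G(P)\le\bar G(P')$. By conditional independence,

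$$(1-\tau)\,\mathbb E[G(P)c_i(P)]\le\mathbb E\big[\bar G(P')\mathbb 1\{P_i'>\tau\}\,c_i(P)\big]\le\mathbb E\big[\bar G(P)\mathbb 1\{P_i>\tau\}\,\ell_i(P_{-i})\big].$$

Sum over the nulls and use (4). □

*Proof of Theorem 1.* When the procedure rejects,

$$\mathbb E[\mathrm{FDP}\mid P]=\frac{\sum_{i\in\mathcal H_0}c_i(P)}{C(P)}\le\alpha(1-\tau)\sum_{i\in\mathcal H_0}c_i(P).$$

Otherwise $\mathrm{FDP}=0$. Apply Lemma 5 with $G=\bar G=1$. □

### 5.2 Hitting times and a lower bound

The process $x\wedge X_t$ is a Markov jump process with bounded generator $\mathcal Lf(x)=-\sum_i\int_0^1D_{i,u}f(x)\,du$.

**Lemma 6.** *For any trigger, $h=h_{\mathcal U}$ is a potential, and $\mathcal Lh=-1$ outside $\mathcal U$. If moreover $D_{i,u}h\le J$ everywhere, then for $\delta\in[0,1]$,*

$$\Pr\big(L>(1+\delta)\Lambda\big)\le\exp\big(-\delta^2\Lambda/(4J)\big).$$

The tail bound is an exponential form of a variance argument of Aldous [2].

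*Proof.* Running the same noise from different starting points shows that $h$ is nondecreasing, $\tau$-local and at most $\Lambda$. On $\mathcal U$, all the differences in (3) vanish. For $x\notin\mathcal U$, condition on the first ring of the $n$ clocks:

$$h(x)=\frac1n+\frac1n\sum_i\int_0^1h(x\wedge_iu)\,du.$$

This is $\mathcal Lh(x)=-1$, so (3) holds.

For the tail bound, put $f=(1+\delta)^{h/J}\ge1$ and $\lambda=\delta/(1+\delta)$. Convexity gives $(1+\delta)^{-z}-1\le-\lambda z$ for $z\in[0,1]$, so $\mathcal Lf\le-(\lambda/J)f$ outside $\mathcal U$. Thus $f(X_{t\wedge L})e^{\lambda(t\wedge L)/J}$ is a supermartingale, and $\mathbb E[e^{\lambda L/J}]\le(1+\delta)^{\Lambda/J}$. Markov's inequality and $\delta-\log(1+\delta)\ge\delta^2/4$ finish the proof. □

The next lemma is the usual two-groups argument. For $1\le t\le1/\tau$, let $\mathbb Q_t$ be the law of independent p-values with density $t$ on $[0,\tau]$ and density $\pi_0=(1-t\tau)/(1-\tau)$ on $(\tau,1]$.

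**Lemma 7.** *For any trigger and $1\le t\le1/\tau$,*

$$\alpha^*(\mathcal U)\ge\frac{1-t\tau}{(1-\tau)t}\,\mathbb Q_t(\mathcal U)\ge\frac{1-t\tau}t\,\Pr(L\le t).$$

*Proof.* Make each hypothesis null with probability $\pi_0$, independently. Draw nulls uniformly from $[0,1]$ and non-nulls uniformly from $[0,\tau]$. Then $P\sim\mathbb Q_t$, and (2) holds conditionally on $\mathcal H_0$.

Given $P$, every hypothesis is null with probability at least $\pi_0/t$. So any nonempty rejection set has conditional mean FDP at least $\pi_0/t$. The worst-case FDR is at least the average over $\mathcal H_0$, which gives the first inequality.

For $u\le\tau$ we have $tu\ge1-e^{-tu}$. Since $\mathcal U$ is monotone and $\tau$-local, coupling the coordinates gives $\mathbb Q_t(\mathcal U)\ge\Pr(X_t\in\mathcal U)=\Pr(L\le t)$. □

### 5.3 Weights (Theorem 2, Corollary 1 and Lemma 1)

Write $\kappa=m\bar w<1$.

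**Lemma 8.** *Let $0<v<1/\bar w$ and $J=1/(v(1-\kappa))$. Then $\mathcal U_{m,v}$ is a trigger with $\tau=v\bar w$, and $vL$ has the law of $T_m$. Its potential satisfies*

$$h(x)\le J\,(m-\phi_v(x))_+\qquad\text{and}\qquad D_{i,u}h\le J.$$

*In particular, $\Lambda/J=k_m\le m$.*

*Proof.* Monotonicity and locality are immediate. The law of $X_t$ gives

$$\Pr(L\le t)=\Pr\big(\max_w\#\{i:E_i\le tvw_i\}\ge m\big)=\Pr(T_m\le tv).$$

Suppose $\phi_v(x)<m$, and take a maximizing $w$. The indices it does not count have total weight at least $1-\kappa$. The noise brings one of them below its threshold at rate at least $1/J$, and this raises $\phi_v$. Iterating proves the first bound.

Now run the same noise from $x$ and from $x\wedge_iu$. Changing one coordinate changes $\phi_v$ by at most one. So when the second process enters the trigger, the first has $\phi_v\ge m-1$. By the strong Markov property and the first bound, its remaining time has mean at most $J$. □

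*Proof of Theorem 2.* Take $v=\alpha k_m$. Then $\tau=v\bar w\le\alpha\kappa$, and

$$\Lambda=\frac{\mathbb E[T_m]}v=\frac1{\alpha(1-\kappa)}\ge\frac1{\alpha(1-\tau)}.$$

(a) On $\mathcal U$ the total credit is $\Lambda$, so the procedure rejects. Each credit is at most $J$, so $r\ge\lfloor\Lambda/J\rfloor=\lfloor k_m\rfloor$. Theorem 1 gives the FDR bound.

(b) We may assume $\varepsilon_m<1$, so $\kappa<1/3$. Put $\delta=\sqrt{2\log k_m/k_m}\le1$ and $t=(1+\delta)\Lambda\ge1$. Then $t\tau\le2\kappa/(1-\kappa)<1$, and Lemma 6 gives $\Pr(L>t)\le k_m^{-1/2}$. By Lemma 7,

$$\alpha^*(\mathcal U)\ge\alpha\,\frac{(1-3\kappa)(1-k_m^{-1/2})}{1+\delta}\ge\alpha\big(1-3\kappa-k_m^{-1/2}-\delta\big)\ge\alpha(1-\varepsilon_m).\qquad\square$$

*Proof of Corollary 1.* The lower bound is Theorem 2(a). If $\rho>\rho_m/(1-\varepsilon_m)$, choose $\beta$ with

$$\alpha/(1-\varepsilon_m)<\beta<\min(1,\alpha\rho/\rho_m).$$

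Then $\mathcal U_{m,\beta k_m}\subseteq\mathcal U_{m,\rho\alpha m}$. By Theorem 2(b) at level $\beta$, any procedure that always rejects on the larger event has worst-case FDR above $\alpha$. □

*Proof of Lemma 1.* Use $v=1$, so that $\Phi(s)=\mathbb E[\phi_1(X_s)]$ and $L$ has the law of $T_m$. The function $\Phi$ is continuous and $\Phi(0)=0$. For any $w$, we have $\Phi(s)\ge\sum_i(1-e^{-sw_i})\ge s(1-s\bar w/2)$. Hence $s_m$ exists and is at most $2m$.

Let $Z=\phi_1(X_{s_m})$, which has mean $m$. Setting one coordinate to $1$ lowers $Z$ by at most one, and does so for at most $Z$ coordinates. The Efron-Stein inequality gives $\mathrm{Var}(Z)\le m$, so $\mathbb E(Z-m)_+=\mathbb E(m-Z)_+\le\sqrt m/2$. By Lemma 8,

$$\mathbb E(L-s_m)_+=\mathbb E[h(X_{s_m})]\le\tfrac43\,\mathbb E(m-Z)_+\le\sqrt m.$$

On $\{L\le s_m\}$, fix a maximizing $w$ at time $L$. The indices it does not count have total weight at least $1-\kappa$. The conditional mean number of them counted by time $s_m$ is therefore at least

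$$(s_m-L)(1-\kappa)(1-s_m\bar w/2)\ge\tfrac9{16}(s_m-L).$$

So $\mathbb E(s_m-L)_+\le\frac{16}9\mathbb E(Z-m)_+\le\sqrt m$. Together these give $|\mathbb E[T_m]-s_m|\le\sqrt m$. The last claim follows from $\Phi(s_m)=m$ and $\mathbb E[T_m]\le4m/3$. □

### 5.4 Choosing the number of discoveries (Theorem 3)

We scan the candidate values of $m$ with a noisy stopping rule, in the manner of the sparse vector technique [7].

For eligible $m$, put

$$v_m=\alpha(1-3\eta_m)k_m,\qquad r_m=(1-\eta_m)k_m,\qquad a_m=\frac1{m(m+1)}=e^{-\eta_m^2k_m}.$$

Let $g_m$ be $v_m(1-m\bar w)$ times the potential of $\mathcal U_{m,v_m}$, and let $c_i^m$ be the credits scaled in the same way. By Lemma 8, $g_m(\mathbf 1)=k_m$, one coordinate changes $g_m$ by at most one, and $c_i^m\le1$. Define

$$\pi_m(p)=e^{-\eta_mg_m(p)}\,\mathbb 1\{g_m(p)\le\eta_mk_m\}.$$

**The procedure** Visit the eligible $m$ in decreasing order of $r_m$. At each one, stop with probability $\pi_m(P)$. If the scan stops at $\widehat m$, apply the sampling step of Definition 1 to the credits $c_i^{\widehat m}(P)$. If it never stops, reject nothing.

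**Number of discoveries** If the scan stops at $m$, the total credit is $k_m-g_m(P)\ge r_m$, so there are at least $\lfloor r_m\rfloor$ discoveries. On $\mathcal U_{m,v_m}$ we have $\pi_m=1$. The scan then stops at or before $m$, so $r_{\widehat m}\ge r_m$.

**FDR** Let $S_m(p)$ be the probability that the scan reaches $m$. Lowering one coordinate cannot decrease any stopping probability, so it cannot increase $S_m$. Also,

$$\pi_m(p\wedge_iu)\le e^{\eta_m}e^{-\eta_mg_m(p)}\le e^{\eta_m}\big(\pi_m(p)+a_m\big).$$

Apply Lemma 5 with $G=\pi_mS_m$, $\bar G=e^{\eta_m}(\pi_m+a_m)S_m$ and $\tau=v_m\bar w\le m\bar w$. This gives

$$\mathrm{FDR}\le\sum_m\frac1{r_m}\,\mathbb E\Big[\pi_mS_m\sum_{i\in\mathcal H_0}c_i^m\Big]\le\sum_m\frac{v_me^{\eta_m}}{r_m}\,\mathbb E\big[(\pi_m+a_m)S_m\big].$$

Since $1-3\eta\le(1-\eta)^3$ and $e^\eta\le1/(1-\eta)$, the coefficient is at most $\alpha(1-\eta_m)$. Therefore

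$$\mathrm{FDR}\le\alpha\,\mathbb E\Big[(1-\eta_{\widehat m})\mathbb 1\{\text{the scan stops}\}+\sum_{m\text{ reached}}a_m\Big].$$

If the scan never stops, the bracket is at most $\sum_{m\ge1}a_m=1$. If it stops, every $m$ reached satisfies $m\ge r_m\ge r_{\widehat m}$, so the sum is at most $1/r_{\widehat m}$. For eligible $m$,

$$\eta_mr_m\ge\tfrac23\eta_mk_m=\frac{2\log(m(m+1))}{3\eta_m}\ge2\log2>1.$$

So $1/r_{\widehat m}\le\eta_{\widehat m}$, and the bracket is again at most one. □

### 5.5 General events (Theorems 4 and 5)

*Proof of Theorem 4.* (a) The upper bound is Theorem 1 with $h_{\mathcal U}$ and $\alpha=1/((1-\tau)\Lambda)$.

For the lower bound, assume $2\Lambda\tau<1$ and put $z=\alpha^*(\mathcal U)/(1-2\Lambda\tau)$. Lemma 7 gives $\Pr(L\le t)\le z\max(t,1)$ for $t\le2\Lambda$. Hence

$$\Lambda\ge\int_0^{2\Lambda}\Pr(L>t)\,dt\ge2\Lambda-z\big(2\Lambda^2+\tfrac12\big),$$

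and so $z\ge1/(2\Lambda+1)$. For the limit, apply Lemma 7 with $t=(1+\delta)\Lambda$ and then let $\delta\downarrow0$.

(b) Let $H(t)=\mathbb E(L-t)_+$. Then $H(t)=\mathbb E[h_{\mathcal U}(X_t)]\le\Lambda\Pr(L>t)=-\Lambda H'(t)$. So $H(\Lambda)\le\Lambda/e$, and $\theta=1-H(\Lambda)/\Lambda\ge1-1/e$.

The function $f=(K-d)_+$ is nondecreasing and $\tau$-local, and one coordinate changes it by at most one. Set

$$h(x)=\frac1K\int_0^\Lambda\mathbb E[f(x\wedge X_t)]\,dt.$$

Then $-\mathcal Lh(x)=(f(x)-\mathbb E[f(x\wedge X_\Lambda)])/K\le1$, so $h$ is a potential. Its credits are at most $\Lambda/K$. It vanishes when $d\ge K$. Since $f=K$ outside $\mathcal U$, we have $h(\mathbf 1)\ge\theta\Lambda$. Apply Theorem 1 with $\alpha=1/((1-\tau)\theta\Lambda)$. □

*Proof of Theorem 5.* The lower bound is the first inequality of Lemma 7 with $t=q/\tau$.

For the upper bound, fix $y\subseteq[n]$. Let $Y$ contain each element of $y$ with probability $a$ and each other index with probability $b$, independently. Put $F(a,b)=\Pr(Y\in\mathcal A)$ and

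$$c_i(y)=\iint_{0\le b\le a\le1}\Pr\big(Y\cup\{i\}\in\mathcal A,\ Y\setminus\{i\}\notin\mathcal A\big)\,da\,db.$$

This does not depend on whether $i\in y$. By the Margulis-Russo formula, the integrands sum to $\partial_aF$ over $i\in y$ and to $\partial_bF$ over $i\notin y$. Since $F(q,q)=\mu(q)$,

$$\sum_{i\in y}c_i(y)=\int_0^1\big(F(1,b)-\mu(b)\big)\,db=\bar q\qquad\text{for }y\in\mathcal A,$$

$$\sum_{i\notin y}c_i(y)=\int_0^1\big(\mu(a)-F(a,0)\big)\,da\le1-\bar q\qquad\text{for every }y.$$

Take $y=\{i:P_i\le\tau\}$. If $y\in\mathcal A$, reject one $i\in y$, chosen with probability $c_i(y)/\bar q$. By (2), each null is in $y$ with conditional odds at most $\tau/(1-\tau)$. Thus

$$\mathrm{FDR}\le\frac1{\bar q}\sum_{i\in\mathcal H_0}\mathbb E\big[\mathbb 1\{i\in y\}c_i(y)\big]\le\frac\tau{(1-\tau)\bar q}\,\mathbb E\sum_{i\notin y}c_i(y)\le\frac\tau{1-\tau}\cdot\frac{1-\bar q}{\bar q}.\qquad\square$$

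## 6 Discussion

BH compares the $m$th smallest p-value with roughly $\alpha$ times its mean under pure noise. Theorem 2 shows that the same comparison remains valid after minimizing over a class of weights, provided the noise is allowed the same minimization and the rejections are allocated by credit. When the discoveries are many but sparse, no procedure can use a substantially more lenient comparison.

The results have several limits.

- They rely on (2), and so do not cover the correlated Gaussian setting of [17].
- The weight results do not estimate the proportion of nulls. When $m\bar w$ is not small they are conservative, and SABHA may make more discoveries. Theorem 5 removes the sparsity restriction only for single-threshold events and a single discovery.
- The level in Theorem 2 is asymptotically optimal for each class. We do not claim that the count $k_m$ is, and particular classes may allow more discoveries at that level.
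- The procedure is randomized, and its guarantees are stated for exact credits. The credits can be approximated by simulation using only evaluations of $\phi_v$, but we have not studied the cost or the empirical performance of doing so.

## A Calculations for examples

### A.1 Ordered structure

A *lower layer* of a rectangle is the region below the graph of a nonincreasing function. We use the following form of the up-right matching theorem, whose lower bound is due to Shor [24] and whose upper bound is due to Leighton and Shor [16] and Rhee and Talagrand [20]. For a homogeneous Poisson process $N$ with $\lambda\to\infty$ expected points in a rectangle,

$$\mathbb E\sup_{A\text{ lower layer}}\big|N(A)-\mathbb E[N(A)]\big|\asymp\sqrt\lambda\,(\log\lambda)^{3/4}.\tag{5}$$

The complement of a lower layer is a lower layer after a half turn, and the total count fluctuates by $O(\sqrt\lambda)$. So (5) also holds without the absolute value.

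*Proof of Lemma 2.* Here $m\bar w=O(m^{-1/2})$. Since $\Phi(s)\le Bs$, we have $s_m\in[m/B,2m]$. By Lemma 1 it suffices to show $\Phi(s)-s\asymp\sqrt m(\log m)^{3/4}$ for $s\asymp m$.

Take a unit-rate Poisson process on $[0,1]\times[0,\infty)$ and cut it into $n$ equal columns. The lowest point in column $i$ has height $nE_i$. The expected number of other points below height $Bs$ is at most $B^2s^2/(2n)=O(\sqrt m)$. Up to this error, $\Phi(s)$ is the expected maximum number of points under a staircase with heights $snw_i$, $w\in\mathcal W$. Each such staircase is a lower layer of area $s$, so (5) gives the upper bound.

For the lower bound, consider height functions $sW$ with $\int_0^1W=1$, where $W$ is

- equal to $3/2$ on the first third of $[0,1]$;
- any nonincreasing function with values in $[5/6,7/6]$ on the second third;
- constant on the last third.

The constant lies in $[1/3,2/3]$, so $W$ is nonincreasing. By (5), optimizing the middle part gives an expected excess of order $\sqrt m(\log m)^{3/4}$ points. By Doob's inequality, the other two parts change this by $O(\sqrt m)$.

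Replacing $W$ by its supremum on each column increases its integral by at most $2/n$, and after normalization it gives a member of $\mathcal W$. Thus $\Phi(s(1+2/n))\ge s+c\sqrt m(\log m)^{3/4}$ for some $c>0$ and all large $m$. This suffices because $2s/n=o(1)$. □

### A.2 Group structure

*Proof of Lemma 3.* Let $g=n/d$. View $gE_i$ as the first point of a Poisson process of rate $1/g$. Superposing these within group $j$ gives a unit-rate process $N_j$, and the $N_j$ are independent. For $c>1$ let $M_j(c)=\sup_{t\ge0}(N_j(t)-ct)$. The Pollaczek-Khinchine formula gives $\mathbb E[M_j(c)]=1/(2(c-1))$.

Take weights attaining $T_m$, and let $t_j$ be $T_m$ times the total weight of group $j$. Then

$$m\le\sum_jN_j(t_j)\le cT_m+\sum_jM_j(c).$$

Taking expectations and minimizing over $c$ gives $m\le\mathbb E[T_m]+\sqrt{2d\,\mathbb E[T_m]}$, which is the first claim.

The stated limit $\rho_0$ solves $\rho_0+\sqrt{2\gamma\rho_0}=1$, and the first claim gives $\liminf\rho_m\ge\rho_0$. For the reverse inequality, let $t_j(c)$ attain $M_j(c)$. The function $M_j$ is convex with subgradient $-t_j(c)$, and its mean is differentiable. Hence $\mathbb E[t_j(c)]=1/(2(c-1)^2)$. Given $\rho>\rho_0$, choose $c$ with $\gamma\,\mathbb E[t_j(c)]=\rho$. Then

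$$\gamma\,\mathbb E[N_j(t_j(c))]=c\rho+\frac\gamma{2(c-1)}=\rho+\sqrt{2\gamma\rho}>1.$$

Put $t_j=t_j(c)\mathbb 1\{t_j(c)\le A\}$, with the constant $A$ so large that still $\gamma\,\mathbb E[N_j(t_j)]>1$. Since $g\to\infty$, the expected number of points of $N_j$ in $[0,A]$ that are not first points tends to zero.

By the law of large numbers, with probability tending to one the thresholds $t_j$ capture at least $m$ hypotheses, and $\sum_jt_j$ is of order $m$ and at most $(\rho+o(1))m$. The weights $t_j/(g\sum_lt_l)$ are then $O(1/n)$, so they lie in $\mathcal W$ because $B\to\infty$. Thus $T_m\le(\rho+o(1))m$ with probability tending to one.

By the exponential moment bound in the proof of Lemma 6, together with Lemma 8, $T_m/m$ is uniformly integrable. So $\limsup\rho_m\le\rho$, and we let $\rho\downarrow\rho_0$. □

### A.3 Finite classes

*Proof of Lemma 4.* For fixed $w$, view $E_i/w_i$ as the first point of a Poisson process of rate $w_i$. The superposition has rate one, so the $m$th smallest value $T_m(w)$ stochastically dominates a $\mathrm{Gamma}(m)$ variable. For $\lambda>0$,

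$$\mathbb E\big[e^{\lambda(m-T_m(w))}\big]\le e^{\lambda m}(1+\lambda)^{-m}\le e^{m\lambda^2/2}.$$

The usual maximal inequality gives $m-\mathbb E[T_m]\le\sqrt{2m\log|\mathcal W|}$, and the claim follows from (1). □
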